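# Quasi-Linear Simulations by One Analog Neuron with Real Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time is lost when a binary-state neural network with $\alpha$ extra analog neurons ($\alpha$ANN) is allowed only one of them. Inputs are read offline, one bit per request. For every self-loop weight $w$ with $|w|>1$, we construct a 1ANN with real weights which, after a single weight is adjusted, evaluates the first $t$ gates of any infinite Boolean circuit in time $O(t\log^3t)$. A logarithmic slowdown is unavoidable here. The same network simulates $t$ steps of any $\alpha$ANN in time $O(t\log^6t)$, provided that the weights between the analog neurons of that $\alpha$ANN are algebraic. For such networks, running time is therefore independent of $\alpha\ge1$ up to polylogarithmic factors. Every deterministic context-free language is accepted by a 1ANN in time $O(n\log^4n)$, which refutes the published theorem that no offline 1ANN with real weights accepts $\{0^n1^n\mid n\ge 1\}$. The condition on $w$ is sharp: for $|w|\le1$, some deterministic context-free language is not accepted in any time. Our simulating network uses irrational weights.

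**Keywords:** Recurrent neural network · Analog neuron hierarchy · Circuit complexity · Quasi-linear time · Randomized routing.

## 1 Introduction

Recurrent networks of saturated-linear neurons are classified by the numbers that may serve as their weights. Integer weights give finite automata [8], and rational weights give Turing machines [13]. With real weights, every language is accepted, and polynomial time yields the class P/poly [12].

Šíma proposed measuring a second resource, the number $\alpha$ of analog neurons added to a binary-state network. For rational weights, online 1ANNs accept only context-sensitive languages [15], 2ANNs accept all deterministic context-free languages [14], and 3ANNs are Turing complete [16]. Theorem 1 of [14] separates the first two levels of this *analog neuron hierarchy*. It asserts that no 1ANN accepts $\{0^n1^n\mid n\ge1\}$, even offline and with real weights. The assertion reappears in [16] and is used in [17].

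That theorem is false as stated. Its proof infers that the self-loop weight of the analog neuron satisfies $|w_{11}|<1$ from the fact that the analog state stays inside $(0,1)$. However, feedback from the binary neurons can keep an expanding neuron inside this interval forever.

We show that in the overlooked case one analog neuron is not only universal, but nearly as fast as many. We use the offline protocol of [14], and we call a network *algebraically coupled* if the weights between its analog neurons, including self-loops, are algebraic. All its other weights may be arbitrary reals.

- For each $w$ with $|w|>1$, one 1ANN with real weights, self-loop $w$ and a single adjustable weight simulates every Boolean circuit with slowdown $O(\log^3t)$ (Theorem 1). No number of analog neurons achieves slowdown $o(\log t)$ for all circuits (Proposition 1).
- Circuits simulate every algebraically coupled $\alpha$ANN with slowdown $O(\log^3t)$, so this 1ANN does so with slowdown $O(\log^6t)$ (Theorem 2).
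- If $|w_{11}|\le1$, then a 1ANN cannot keep a stack, whatever its real weights and running time (Theorem 3).

Thus, for algebraically coupled networks, the hierarchy collapses to its first level at every time bound, up to polylogarithmic factors. For polynomial time the collapse needs no restriction on the real weights. It also follows that offline 1ANNs with real weights accept non-regular context-free languages and languages that are not context-sensitive, both of which were asked about in [14]. We do not settle these questions for rational weights.

The main difficulty is that an expanding neuron can never rest or move backwards. Its digits stream past the binary neurons once and are lost. The only way to save a bit is to add a constant to the analog state, and then the bit comes back at *every* nonzero digit of that constant. These echoes have to be kept from interfering.

The closest construction known to us is due to Magen, Joshi and Vardi [7]. Their autoregressive neuron has a separate weight for every time lag. It simulates a threshold circuit of size $s$ in $O(s^2)$ steps, using a Sidon set to keep the lags distinct. Sidon sets necessarily have quadratic span. We instead use logarithmically many lags and relay each bit along a random route. This combines Valiant's two-phase routing [18] with random offsets and the local lemma, as in the packet scheduling of Leighton, Maggs and Rao [6]. Storing a program in the digits of a weight goes back to Siegelmann and Sontag [12].

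Section 2 defines the models. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists what remains open.

## 2 Networks, Circuits and Simulations

An *$\alpha$ANN* has neurons $1,\dots,s$, real weights $w_{ji}$, and an initial state in $\{0,1\}^s$. At time $t$, neuron $j$ has the excitation
$$\xi_j^{(t)}=w_{j0}+\sum_{i=1}^s w_{ji}y_i^{(t)}.$$
An *analog* neuron $j\le\alpha$ takes the new state $y_j^{(t+1)}=\min(1,\max(0,\xi_j^{(t)}))$. A *binary* neuron $j>\alpha$ takes the state $1$ if $\xi_j^{(t)}\ge0$, and $0$ otherwise.

The offline protocol uses three binary neurons nxt, out and inp. Whenever nxt is active, we say that the network makes a *query*. The current state of out is its *verdict* on the word read so far. At the next instant, inp is set to the next input bit, and at all other times inp is $0$. A word of length $n$ is accepted if the $(n+1)$th query takes place and has verdict $1$. The network works *in time $T(n)$* if this query always occurs by time $T(n)$.

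Circuits can follow the same protocol. A *sequential circuit* is an infinite sequence of gates $1,2,3,\dots$, where gate $t$ is evaluated at time $t$. A gate is a constant, a Boolean function of at most two earlier gates, or a *query gate* with two earlier gates as arguments. If its first argument is $1$, a query gate issues its second argument as a verdict and takes the next input bit as its value. Otherwise it makes no query and has value $0$. For example, ordinary circuits of sizes $S_0,S_1,\dots$ for a language give a sequential circuit accepting it in time $O(\sum_{i\le n}(S_i+1))$.

One device *simulates* another *in time $f(t)$* if, on every infinite input stream, both produce the same sequence of verdicts, and a query made by the simulated device at time $t$ is made by the simulator by time $f(t)$. In time bounds, $\log t$ stands for $\log_2(t+2)$.

## 3 One Analog Neuron Simulates Circuits

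We first turn the analog neuron into a fixed number of channels, each of which repeats every written bit after an infinite, geometrically growing set of delays. Up to time $t$, only $O(\log t)$ delays matter. A wire of a circuit is realized by $O(\log t)$ successive delays, chosen at random so that the traffic is spread evenly. A computation with $t$ gates then produces $O(t\log^2t)$ echoes. One more logarithmic factor leaves enough room for every route to avoid the echoes of the others.

**Theorem 1.** *For every real $w$ with $|w|>1$ there is a 1ANN $\mathcal U_w(\theta)$ with real weights and $w_{11}=w$, in which all weights but one weight $\theta$ are fixed, with the following property. Every sequential circuit is simulated by $\mathcal U_w(\theta)$ in time $O(t\log^3t)$ for a suitable real $\theta$. If $w$ and the circuit are computable, then so are all the weights.*

An *echo machine* has finitely many one-bit registers, initially zero, and channels $c=1,\dots,h$. Channel $c$ has a set $D_c$ of positive integers, called its *delays*. In step $t=0,1,\dots$, the machine observes the numbers
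$$r_c(t)=\sum_{\tau\in D_c,\ \tau\le t}u_c(t-\tau)$$
and then writes a bit $u_c(t)$ into each channel.

An *instruction* specifies, as a function of the registers and of $(r_1,\dots,r_h)\in\{0,1,2,3\}^h$, whether to make a query and with which verdict. As a function of the same data and the answer, it also specifies the written bits and the new register contents. There are finitely many instructions, which we number $0,\dots,A-1$. The machine follows a *schedule* $a_0,a_1,\dots$ of instructions that does not depend on the input. The schedule is *admissible* if $r_c(t)\le3$ for all $c$, all $t$ and all inputs.

**Lemma 1.** *Fix an echo machine and a real $w$ with $|w|>1$. There is a 1ANN with $w_{11}=w$ that simulates the machine under any admissible schedule in time $O(t)$, and only one of its weights depends on the schedule.*

*Proof.* Let $Z=A4^h$ and
$$z_t=a_t+A\sum_{c=1}^h4^{c-1}r_c(t)\in\{0,\dots,Z-1\}.$$
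This number determines the instruction and all the observations of step $t$. For $i\ge t$, define $z_i^{[t]}$ like $z_i$, but counting only the bits written before step $t$. Then $0\le z_i^{[t]}\le z_i$ and $z_t^{[t]}=z_t$.

Choose a large even $p$ with $B=w^p>2Z$. Put $\kappa=1/(2BZ)$ and
$$x_t=\kappa\sum_{i\ge t}z_i^{[t]}B^{t-i}.$$
These definitions give
$$\kappa z_t\le x_t<\kappa\left(z_t+\tfrac12\right),\tag{1}$$
$$x_{t+1}=Bx_t-\kappa Bz_t+\sum_{c=1}^h\gamma_cu_c(t),\qquad\text{where }\ \gamma_c=\kappa BA4^{c-1}\sum_{\tau\in D_c}B^{-\tau}.\tag{2}$$

Step $t$ is performed in a macrostep of $p$ network steps, which starts at time $1+pt$ with $y_1=\frac12+x_t$. The analog neuron has the bias $(1-w)/2$, so without other inputs it maps $\frac12+x$ to $\frac12+wx$. By (1), $|w^ix_t|<\frac12$ for $0\le i\le p$, and hence it does not saturate.

Binary neurons with the thresholds $\frac12+\kappa(z-\frac14)$, for $z=1,\dots,Z-1$, test $y_1$ at the start of the macrostep. By (1), their outputs determine $z_t$. A finite automaton made of binary neurons [8], clocked by a ring of $p$ neurons, then executes the instruction, including its possible query. This takes a number of steps independent of $p$, and we take $p$ larger than that number.

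At the last instant of the macrostep, the automaton activates a neuron connected to the analog unit with weight $-\kappa Bz_t$. For each $c$ with $u_c(t)=1$, it also activates a neuron connected with weight $\gamma_c$. These $Z+h$ neurons are otherwise silent. By (2), the next analog state is $\frac12+x_{t+1}$.

Finally, let $y_1^{(0)}=0$, and connect a neuron that is active only at time $0$ to the analog unit with the weight
$$\theta=\frac w2+\kappa\sum_{i\ge0}a_iB^{-i}.$$
Then $y_1^{(1)}=\frac12+x_0$, and no other weight depends on the schedule. □

Let $D=\{12,13,14,15\}$. We use *routing channels* $(d,\rho)$ for $d\in D$ and $1\le\rho\le35$. The delays of channel $(d,\rho)$ are the numbers $d4^j$ with $j\ge0$.

A *hop* consists of a routing channel, a start time $x$, and an end time $x+d4^i$. We call $i$ its *level*. Its *echoes* are all the times $x+d4^j$ with $j\ge0$, so its end is one of its echoes. A *route* is a sequence of hops, each starting when the previous one ends.

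**Lemma 2.** *There is an integer $C\ge100$ such that the following holds for all integers $m\ge1$ and $K=Cm^3$. Consider a finite family of integer pairs $(a,b)$, called wires, with $0\le a$, $a+K\le b$ and $b+K\le4^m$. Suppose that any $K$ consecutive integers contain at most two of the endpoints $a,b$, counted with multiplicity. Then every wire can be given a route from a time in $[a,a+K)$ to a time in $[b,b+K)$ so that, within each channel,*

1. *the end of a hop is not an echo of any other hop;*
2. *no time is an echo of three hops.*

*Proof.* We choose the routes independently at random.

*The route of one wire.* Let $k\ge0$ satisfy $100\cdot4^k\le b-a<400\cdot4^k$. Note that $k<m$. Choose an offset $r\in\{0,\dots,K-1\}$ and digits $u_0,\dots,u_{k-1}\in D$ uniformly and independently. Since $D$ is a complete residue system modulo $4$, there are unique $v_0,\dots,v_{k-1}\in D$ and a unique integer $q$ with
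$$b-a=\sum_{i<k}u_i4^i+q4^k+\sum_{i<k}v_i4^i.$$
Both sums are less than $5\cdot4^k$, so $90<q<400$. The sums of $j$ elements of $D$ fill the interval $[12j,15j]$, and these intervals cover all integers from $48$ on. We can therefore fix, for each $q$, a representation $q=d_1+\dots+d_j$ with all $d_i\in D$ and $j\le33$.

The route starts at $a+r$ and consists of

- *ascending* hops of lengths $u_i4^i$ in the channels $(u_i,34)$, for $i=0,\dots,k-1$;
- *middle* hops of lengths $d_i4^k$ in the channels $(d_i,i)$, for $i=1,\dots,j$;
- *descending* hops of lengths $v_i4^i$ in the channels $(v_i,35)$, for $i=k-1,\dots,0$.

It ends at $b+r$ and has $O(m)$ hops.

*Two hops of one route in the same channel have no common echo.* Such hops are both ascending or both descending. Let their common digit be $d$ and their levels be $i<j$.

In the ascending case, their starts differ by $\sum_{l=i}^{j-1}u_l4^l$. This equals $d4^{j-1}$ if $i=j-1$, and it lies in $[15\cdot4^{j-1},20\cdot4^{j-1})$ otherwise. In the descending case, their starts differ by $\sum_{l=i+1}^{j}v_l4^l\in[d4^j,20\cdot4^j)$. In both cases the difference lies in $[\tau,2\tau)$ for some delay $\tau$ of the channel.

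On the other hand, every positive difference of two delays lies in $[3\tau',4\tau')$ for some delay $\tau'$. These two kinds of interval are disjoint, which proves the claim.

*The traffic is spread evenly.* Say that a route *visits* the starts and ends of its hops. Fix a time $x$ and a level $i$, and let $M=\max(K,4^i)$. The start and end of any hop of level $i$ are congruent to
$$a+r+\sum_{l<i}u_l4^l\pmod{4^i},$$
which is a uniformly distributed residue. So a given route has a hop of level $i$ starting or ending at $x$ with probability at most $4^{-i}$. By fixing the digits and varying $r$, we see that this probability is also at most $66/K$. Hence it is at most $66/M$.

The probability is zero unless $a$ or $b$ lies within $401M$ of $x$, which holds for $O(M/K)$ wires. Summing over the wires $f$ and the at most $m$ levels gives
$$\sum_f\Pr[f\text{ visits }x]=O(m/K).\tag{3}$$
Call an echo *near* if its delay $d4^j$ has $j<m$. A route has $O(m^2)$ near echoes. Applying (3) to the $4m$ times $x-d4^j$ gives
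$$\sum_f\Pr[f\text{ has a near echo at }x]=O(m^2/K).\tag{4}$$

*Avoiding collisions.* Ignoring channels, we define two kinds of bad event. The first is that one wire visits a near echo of another. The second is that three distinct wires have a common near echo.

Fix a wire and condition on its route. By independence, (3) and (4), the probabilities of all the bad events involving this wire sum to at most
$$O(m)\cdot O\!\left(\frac{m^2}K\right)+O(m^2)\cdot O\!\left(\frac mK\right)+O(m^2)\cdot O\!\left(\frac{m^2}K\right)^2=O(1/C).$$
Choose $C$ so that this is at most $1/12$. For any bad event, the bad events sharing a wire with it then have total probability at most $1/4$. Under this condition, the Lovász local lemma yields routes for which no bad event occurs: in [1, Lemma 5.1.1], assign to each event twice its probability.

Every hop ends before time $4^m$, and only near echoes occur that early. Together with the claim about a single route, this proves property 1. In particular, distinct hops in a channel have distinct starts.

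Now suppose that three hops in a channel have a common echo. They belong to three distinct wires. Their three delays are distinct and differ by less than $4^m$, so all three echoes are near. This is a bad event, which proves property 2. □

*Proof of Theorem 1.* We first ensure that every gate is used as an argument at most twice. Before each use of a value, insert a gate that copies its most recent copy, and use the new gate instead. This at most triples the time.

The echo machine has two argument registers, one value register, the routing channels, and one *replay channel* with the delays $32\cdot4^j$, $j\ge0$. It writes zeros unless stated otherwise. It works in epochs $e=1,2,\dots$, and each epoch evaluates a longer initial part of the circuit from scratch. The replay channel carries the input bits from one epoch to the next.

*Layout.* Epoch $e$ occupies the time interval $W_e=[32\cdot16^e,48\cdot16^e)$. Put
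$$m_e=2e+3,\qquad K_e=Cm_e^3,\qquad N_e=\lfloor4\cdot16^e/K_{e+1}\rfloor,\qquad N_0=0.$$
The sequence $N_e$ is nondecreasing and unbounded. Each gate $g\le N_e$ receives a *slot* of length $3K_{e+1}$ in $W_e$, beginning at
$$s_{e,g}=36\cdot16^e+3K_{e+1}(g-1).$$
Call a query gate *old* in epoch $e$ if $g\le N_{e-1}$. The wires of epoch $e$ are

- $(s_{e,g'}+2K_{e+1},\ s_{e,g})$ for each argument $g'$ of a gate $g\le N_e$ that is not an old query gate;
- $(32\cdot16^e+s_{e-1,g}+2K_e,\ s_{e,g})$ for each old query gate $g$.

Distinct endpoints are at least $K_e$ apart, and each has multiplicity at most two. Lemma 2 with $m=m_e$ gives routes for these wires, all lying inside $W_e$.

*Schedule.* When a route starts, the value register is written into the channel of its first hop. When a hop ends, the number observed in its channel is written into the channel of the next hop. After the last hop it is stored in an argument register instead. At most one hop starts in each channel at each time, so these rules do not conflict.

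The arguments of gate $g$ thus arrive in the first third of its slot. At the start of the middle third, the machine evaluates $g$ into the value register, making a query if the gate requires one. An old query gate just copies the bit delivered by its wire. The routes leaving $g$ start in the last third.

The value of every query gate, old or new, is also written into the replay channel at some time in the middle third of its slot. We choose these times one after another so that, within an epoch, no two of them differ by a difference of two replay delays. There are fewer than $m_e^2$ such positive differences below $4^{m_e}$. Each of them excludes at most one of the $K_{e+1}$ candidate times, so a choice always exists.

A bit written in this way in epoch $e-1$ returns $32\cdot16^e$ steps later, within $[34\cdot16^e,35\cdot16^e)$. The machine stores it in the value register. The route of the corresponding wire of the second kind starts after this moment and before the register is next overwritten.

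*Correctness.* It suffices to check that every observation we use contains only the intended bit. All writes of the epochs before $e$ occur before time $3\cdot16^e$. To be heard in $W_e$, they need a delay strictly between $29\cdot16^e$ and $48\cdot16^e$.

No routing channel has such a delay, so by property 1 every hop delivers its bit undisturbed. The replay channel has exactly one such delay, namely $32\cdot16^e$, and epoch $e$ does not write into it before time $36\cdot16^e$. Hence the replayed bits are correct too. By induction all gates receive their correct values, and each query is made once, in the correct order.

*Admissibility.* Fix a channel and a time $t$. The writes in $(t/2,t)$ belong to a single epoch. They contribute at most $2$ to $r_c(t)$, by property 2 or by the choice of the replay times. Any earlier write needs a delay in $[t/2,t]$, and the channel has at most one such delay. Thus $r_c(t)\le3$.

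*Time.* Gate $t$ is first evaluated in the least epoch $e$ with $N_e\ge t$. For this epoch, $16^e=O(te^3)$, and hence $16^e=O(t\log^3t)$. Lemma 1 now gives the required network. The schedule of each epoch can be found by a finite search, which proves the computability claim. □

The slowdown cannot be removed, even with more analog neurons.

**Proposition 1.** *Some language is accepted by a sequential circuit in time $S(n)=\Theta(2^n/n)$, but requires time $\Omega(S(n)\log S(n))$ on every $\alpha$ANN with real weights.*

*Proof.* Every Boolean function of $n$ variables has a circuit of size $O(2^n/n)$ [19]. Hence every language has a sequential circuit with the stated time bound.

Fix all the data of a network except its weights. There are $2^{O(T)}$ possible sequences of binary states and saturation events of length at most $T$. Along each sequence, the excitations are polynomials of degree $O(T)$ in the weights. Comparing these polynomials with $0$ and $1$ determines all computations up to time $T$.

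A family of $M$ polynomials of degree at most $\Delta$ in a fixed number of variables has $(2M\Delta)^{O(1)}$ sign patterns [10]. So, as the weights vary, at most $2^{cT}$ subsets of $\{0,1\}^n$ are decided in time $T$, for some constant $c$. For $T=2^n/(2c)$, a uniformly random language agrees with one of them on $\{0,1\}^n$ with probability at most $2^{-2^{n-1}}$. Almost surely this happens for only finitely many $n$, for each of the countably many choices of the fixed data. □

## 4 Circuits Simulate Many Analog Neurons

A direct simulation of $t$ network steps handles numbers of $\Theta(t)$ bits in every step and so takes quadratic time. We divide time recursively into blocks, as in the fast Euclidean algorithm [11], and use low precision inside short blocks. The obstacle is that a binary neuron may test an excitation that is extremely close to zero. We show that only a bounded number of tests in each block require outside help. The reason, familiar from the work of Frank and Tardos [3], is that small integer forms in $d$ real numbers take values of at most $d$ different orders of magnitude.

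**Theorem 2.** *Every algebraically coupled $\alpha$ANN is simulated by a sequential circuit in time $O(t\log^3t)$. Hence, for every $w$ with $|w|>1$, it is simulated by $\mathcal U_w(\theta)$ in time $O(t\log^6t)$ for a suitable real $\theta$.*

We use a theorem of Pippenger and Fischer [9]: $t$ steps of a multitape Turing machine can be simulated on-line in $O(t\log t)$ steps by an oblivious machine, whose head movements do not depend on the data.

Consider a machine that in each step reads one symbol and writes one symbol. The symbol read holds the answer to its last query and the next letter of a fixed *advice* stream. The symbol written holds a query flag and a verdict. Each step of the oblivious simulator takes $O(1)$ gates, and the advice is supplied by constant gates. We obtain the following form of their theorem.

**Lemma 3** ([9]). *A multitape Turing machine that follows the query protocol, and receives one letter of a fixed advice stream per step, is simulated by a sequential circuit in time $O(t\log t)$.*

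Fix a dimension $d$, and let $\|\cdot\|$ be the maximum norm. A *$k$-oracle* for a column vector $v\in\mathbb R^d$ receives rows $\ell\in\mathbb Z^d$ with $\|\ell\|\le2^k$. It returns $\ell v$ as a floating-point number with an $O(k)$-bit mantissa and relative error at most $2^{-k}$. In particular, it gives the exact sign of $\ell v$, including zero.

**Lemma 4.** *There is an integer $b\ge2$, depending only on $d$, such that for every $k\ge3$ a $k$-oracle for $v$ can be implemented with $O(1)$ arithmetic operations of precision $O(k)$ per request and at most $d^2$ calls in total to a $bk$-oracle for $v$. The rows in these calls have norm at most $2^k$.*

*Proof.* Call a nonzero integer row *small* if its norm is at most $2^k$, and put $H=d!\,2^{dk}>4d$. By Cramer's rule, the coordinates of a small row in a basis of small rows are quotients of integers of absolute value at most $H$.

For the analysis, choose small rows $e_1,\dots,e_d$ so that $e_i$ minimizes $|e_iv|$ among the small rows independent of $e_1,\dots,e_{i-1}$. If the last nonzero coordinate of a small row $\ell$ in this basis is the $i$th, then
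$$|e_iv|\le|\ell v|\le dH\,|e_iv|.\tag{5}$$

The algorithm stores a basis $\ell_1,\dots,\ell_d$ of small rows, together with the answers of the $bk$-oracle for them. It starts with the unit rows. On a request $\ell$, it computes the coordinates in $\ell=\sum_ic_i\ell_i$. With mantissas of $bk+O(1)$ bits, it then computes approximations $\lambda_i$ to $c_i\ell_iv$ and an approximation $\lambda$ to their sum. Let $\mu=\max_i|\lambda_i|$. If $b$ is large enough, then
$$|\lambda-\ell v|\le O(2^{-bk})\,\mu\le2^{-k-2}H^{-3}\mu.$$
If $|\lambda|\ge H^{-3}\mu$, then $\lambda$ is accurate enough and is returned. This includes the case $\mu=0$, in which $\ell v=0$.

Otherwise the algorithm obtains the answer from the $bk$-oracle and replaces $\ell_i$ by $\ell$, for an index $i$ with $|\lambda_i|=\mu$. The rows still form a basis because $c_i\ne0$. Moreover,
$$|\ell v|\le2H^{-3}\mu\le4H^{-2}|\ell_iv|<\frac{|\ell_iv|}{dH}.$$
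So no two rows that occupy the same position of the basis during the run have their values in the same one of the $d$ ranges (5). Each position therefore holds at most $d$ rows, and there are at most $d^2$ calls. In both cases, rounding the returned answer to $k+3$ bits keeps its relative error below $2^{-k}$. □

*Proof of Theorem 2.* By Lemma 3 and Theorem 1, it suffices to simulate the network by a Turing machine with advice in time $O(t\log^2t)$.

*Linearization.* Let $F$ be the number field generated by the weights between analog neurons. Let $E\subseteq\mathbb R$ be the $F$-linear span of $1$ and all the weights. Then $E$ has a finite basis $\Omega$ over $\mathbb Q$. Form a vector $v^{(t)}\in\mathbb R^d$ from the numbers
$$\omega y_j^{(t)}\quad(\omega\in\Omega,\ j\le\alpha)\qquad\text{and}\qquad\omega\omega'\quad(\omega,\omega'\in\Omega).$$
Once the binary states are given, every $\xi_j^{(t)}$ and every $\xi_j^{(t)}-1$ is a rational linear form in $v^{(t)}$. For analog $j$, the same holds for $\omega\xi_j^{(t)}$, because $\omega w_{ji}\in E$ for $i\le\alpha$. It also holds for the saturated values $\omega\cdot0$ and $\omega\cdot1$.

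Clearing denominators only rescales the vector by positive factors. Thus a network step amounts to the following. A finite control tests the signs of a bounded number of integer forms on the current vector, and then multiplies the vector by an integer matrix. The forms and matrices come from finite sets. Choose an integer $c\ge1$ so that each form has norm at most $2^c$, and each matrix $P$ satisfies $\|\ell P\|\le2^c\|\ell\|$ for all rows $\ell$.

*Removing the real numbers.* The first $T$ steps depend only on the input and on the signs of $\ell v^{(0)}$ for integer rows with $\|\ell\|\le2^{cT}$. For each such row, impose on an unknown vector $z$ the constraint $\ell z\ge1$, $\ell z=0$ or $\ell z\le-1$, according to this sign.

The resulting polyhedron contains a multiple of $v^{(0)}$. It contains no line, since the unit rows are among the constraints, and so it has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector $\tilde v_T$ with $O(T)$-bit entries. For $T$ steps we may start from $\tilde v_T$ instead of $v^{(0)}$.

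*Simulating $T$ steps.* Take $b$ from Lemma 4, and let $J=\lceil\log_bT\rceil$ and $k_j=(2c+3)b^j$. On each level $j\le J$, divide time into blocks of $b^j$ steps. We maintain a $k_j$-oracle $O_j$ for the vector at the start of the current block of level $j$. The oracle $O_0$ answers the sign tests of the current step. The oracle $O_J$ computes directly from $\tilde v_T$.

For $j<J$, we start $O_j$ afresh in each of its blocks, using Lemma 4. We also store the product $P_j$ of the step matrices from the start of the current block of level $j+1$ to the start of the current block of level $j$. A call $\ell$ made by $O_j$ is passed to $O_{j+1}$ as $\ell P_j$. The answer has the required precision $k_{j+1}=bk_j$, and the request is legal because
$$\|\ell P_j\|\le2^{k_j+cb^{j+1}}\le2^{k_{j+1}}.$$
When a block of level $j$ ends, its matrix product is multiplied into $P_j$. This product is the step matrix if $j=0$. Otherwise it is the final value of $P_{j-1}$, which is then reset to the identity.

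*Cost.* During one block, $O_0$ receives $O(1)$ requests, and $O_j$ for $j\ge1$ receives at most $bd^2$. A block of level $j$ therefore causes $O(1)$ operations of precision $O(b^j)$. All exact oracle values are integers of $O(T)$ bits, so floating-point exponents have $O(\log T)$ bits. Multiplication and division at precision $k$ take time $O(k\log k)$ on a multitape machine [2, 4].

We store the data of the levels in increasing order on one tape. Reaching level $j$ then takes $O(b^j+(j+1)\log T)$ moves. Hence a block of level $j$ costs $O(b^j\log T)$. There are $O(T/b^j)$ such blocks and $O(\log T)$ levels, so the total time is $O(T\log^2T)$.

*Unbounded runs.* The machine works in phases $e=1,2,\dots$. In phase $e$ it waits for a marker in the advice stream, reads $\tilde v_{2^e}$, and simulates the first $2^e$ steps. It records all input bits and answers repeated queries from this record. We place the $e$th marker at time $C'2^ee^2$, with $C'$ so large that the preceding phase has always finished. A query made by the network at time $t$ is then made by the machine by time $O(t\log^2t)$. □

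**Corollary 1.** *Under the offline protocol, the following hold for every $\alpha\ge1$.*

1. *For every $T(n)\ge n$, algebraically coupled $\alpha$ANNs and sequential circuits accept the same languages in time $T(n)\log^{O(1)}T(n)$. In particular, this class does not depend on $\alpha$.*
2. *Every multitape Turing machine following the protocol is simulated by a 1ANN with computable real weights in time $O(t\log^4t)$. Every deterministic context-free language is accepted by such a 1ANN in time $O(n\log^4n)$.*
3. *With arbitrary real weights, $\alpha$ANNs accept all languages over $\{0,1\}$, and in polynomial time they accept exactly the languages in* P/poly.

*Proof.* Part 1 follows from Theorems 1 and 2, since $\mathcal U_2(\theta)$ is algebraically coupled.

Part 2 follows from Lemma 3 and Theorem 1, because the circuit is computable when there is no advice. A deterministic context-free language has a loop-free deterministic pushdown automaton, which decides all prefixes of its input in linear total time.

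For part 3, Theorem 1 gives all languages, and it gives P/poly in polynomial time. Conversely, the excitations at time $t$ are polynomials in the weights, of degree $O(t)$ and with integer coefficients of $O(t)$ bits. A polynomial-time network therefore runs in polynomial time in Koiran's weak Blum–Shub–Smale model. The Boolean languages accepted in polynomial time in that model form the class P/poly [5]. □

## 5 A Non-Expanding Neuron Cannot Keep a Stack

We now show that the hypothesis $|w|>1$ is necessary. Without expansion, waiting does not help: as long as the analog state avoids finitely many critical values, the time between queries is bounded. Within that time the network cannot extract enough information from its analog state.

Read a binary word from the left as a sequence of commands. The commands $10$ and $11$ push $0$ and $1$, respectively. The command $0$ pops, and has no effect on an empty stack. Let $L_{\rm st}$ consist of the words that end with a pop command removing a $1$. This language is deterministic context-free, so a 2ANN with rational weights accepts it [14, Theorem 2].

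**Theorem 3.** *No 1ANN with real weights and $|w_{11}|\le1$ accepts $L_{\rm st}$, regardless of its running time.*

*Proof.* Suppose that such a network exists. Every word has an extension in $L_{\rm st}$, so the network never stops making queries. Also $w=w_{11}\ne0$, since otherwise only finitely many states would be reachable. We study the autonomous dynamics obtained by answering every query with $0$.

Let $\Gamma\subset[0,1]$ be the finite set consisting of $0$, $1$, and all values $y_1$ at which, for some binary state, an excitation that depends on $y_1$ equals $0$ or $1$. A *cell* is a binary state together with a component of $[0,1]\setminus\Gamma$. On a cell, the next binary state is constant. The next analog state is either constantly $0$ or $1$, or an affine function of slope $w$.

*Bounded waiting.* A *passage* is a run from one query to the next whose analog states all avoid $\Gamma$. Its *type* is its sequence of cells. We claim that there are only finitely many types.

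For a type lasting $t$ steps, the initial analog values form an open interval $I$. The final values form an open interval $I'$ of length $|w|^t|I|\le|I|$. At some time, each endpoint of $I$ is carried by the affine maps of the type to an endpoint $\gamma$ of the current cell.

If this happens at the final time, the corresponding endpoint of $I'$ lies in $\Gamma$. Otherwise, all points of that cell sufficiently close to $\gamma$ follow the rest of the type up to their next query. The cell and $\gamma$ then determine the rest of the type, and hence that endpoint of $I'$.

So the endpoints of all the intervals $I'$ come from one finite set. Consequently the lengths $|I|\ge|I'|$ are bounded away from zero. Different types with the same initial binary state have disjoint intervals $I$, which proves the claim. Let $G\ge1$ bound the duration of all passages.

*Many different runs.* Only finitely many network states have $y_1\in\Gamma$. Choose $r$ so that none of them produces a sequence of verdicts ending in $10^r10^\omega$.

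For $u\in\{0,1\}^k$, present push commands that leave $u10^r1$ on the stack, read from the top. From the following query on, supply only zeros. The subsequent verdicts are $u10^r10^\omega$. By the choice of $r$, the run avoids $\Gamma$ until all of $u$ has been issued, which therefore takes at most $Gk$ steps. Hence the autonomous dynamics has at least $2^k$ different trajectories of binary states over $Gk$ steps.

*Few different runs.* There is a finite partition of $[0,1]$ into points and open intervals with the following property. For each initial binary state, the binary trajectory over $2G$ steps is constant on each part, and the final analog state is affine there with slope of absolute value at most $1$.

Let $\delta>0$ be smaller than the distance between any two partition points. An interval of length at most $\delta$ is cut into at most three parts, and after $2G$ steps each part has again become an interval of length at most $\delta$. So the number of binary trajectories over $Gk$ steps is at most
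$$2^s\lceil1/\delta\rceil\,3^{\lceil k/2\rceil}.$$
This is less than $2^k$ for large $k$, a contradiction. □

## 6 Conclusion

For offline 1ANNs with real weights, universality is decided by the self-loop weight. If $|w_{11}|\le1$, they miss a deterministic context-free language, so the separation from 2ANNs claimed in [14] holds for them, with a different witness. For any fixed $w_{11}$ with $|w_{11}|>1$, one network with one adjustable weight simulates all circuits and all algebraically coupled $\alpha$ANNs with polylogarithmic slowdown.

The construction relies on irrational weights, and it bounds the total time rather than the delay between two queries. For rational weights, an integer self-loop gives only finitely many analog states. In view of Theorem 3, the separation of offline 1ANNs from 2ANNs thus comes down to non-integer rational self-loops with $|w_{11}|>1$, a case we leave open. We also do not know whether Theorem 2 extends to transcendental weights between analog neurons, or where between $\log t$ and $\log^3t$ the optimal slowdown in Theorem 1 lies.
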